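# Universal Consistency of Iterated Regressions on DAGs and Regression Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterated conditional expectation algorithm of Baranyi and Bolla predicts the responses of a regression graph from its context variables by composing nonparametric regressions along the arrows. We determine when such local regressions can be assembled into a predictor that is consistent for every distribution. Each regression may have its own training sample, provided that the distribution of its regressors dominates their distribution in the target population. If the density ratios obey a known uniform integrability bound, then arbitrary consistent smoothers can be iterated along any regression graph, after a transportation problem is solved between consecutive steps. Without such a bound, a universally consistent predictor of any kind exists if and only if the graph is *quasi-perfect*. For a DAG, this means that nonadjacent parents of a vertex have no common ancestor, the context counting as a single source. The same condition decides the universal consistency of discretized Bayesian networks. Prediction at new contexts from a complete training sample is also characterized. No continuity assumptions or Lebesgue densities are needed.

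*Keywords:* graphical models, nonparametric regression, iterated conditional expectation, universal consistency, optimal transport

## 1. Introduction

In a regression graph [2], the variables are arranged into chain components $C_1,\dots,C_\ell$. The last one contains the context variables, and each of the others is a set of joint responses connected by dashed lines. Arrows lead from older (higher indexed) components to younger ones. The joint distribution is thus a sequence of low-dimensional regressions. Baranyi and Bolla [1] proposed to estimate each of them by local averaging, and to run the estimates one after the other. Since the individual smoothers are consistent for every distribution by Stone's theorem [4], the aim of their ICE (Iterated Conditional Expectation) algorithm is to carry this property through the graph.

There are two obstacles. Consider the chain $X_3\to X_2\to X_1$, where $X_3$ and $X_2$ are independent and uniform on $[0,1]$, and $X_1=(X_2-\frac12)^2+\varepsilon$ with an independent $\varepsilon$, uniform on $[0,\frac12]$. The composition of the two regression functions is $\frac14$, whereas $\mathbb E(X_1\mid X_3)=\frac13$. This first obstacle is removed by passing distributions along the arrows instead of point predictions.

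The second obstacle is more serious. The smoother of $X_1$ is evaluated only at $\frac12$, where it can be changed at will without losing mean-square consistency. So the hypotheses of Theorems 3.1 and 3.2 of [1] do not suffice for their conclusions. Passing distributions does not cure this. A smoother is accurate on average over real parent values, but it receives synthetic ones, and these may fill a set of negligible probability.

We settle when the second obstacle can be overcome. With one complete sample from the target population, the graph could be bypassed by regressing directly on the context. We therefore also allow the situations where iteration is indispensable: the regressions may be trained on different samples, and the test contexts may be combinations that never occur in training. We assume only *overlap*, meaning that the training distribution of each parent set dominates its target distribution. The main result, Theorem 4.1, has three parts.

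- If the overlap is quantified by any known uniform integrability bound, then any consistent smoothers can be iterated along any regression graph. It suffices to move the synthetic parent values to held-out real ones, without overloading any of the latter. We call this the *anchored ICE*.
- On the quasi-perfect graphs of Section 2.2, no bound is needed.
- On every other graph, no predictor is universally consistent without such a bound. This remains true if the training and target distributions are known to be as close in total variation as we please.

Among earlier results, the distribution-free theory of [4, 5] treats a single regression. The closest work on graphs is that of Bartl and Eckstein [6], who obtain Wasserstein rates from a complete sample, for Lipschitz kernels and DAGs with complete parent sets. Their Lemma 2.4, on the preservation of cell probabilities, is a precursor of the positive half of our Theorem 5.1. When mechanisms learned in different populations identify the target is studied in [7, 8]. Identified quantities may be unstable or lack uniformly consistent estimators [9, 10], but this does not exclude consistency at each fixed distribution, which is our subject. Related impossibility results for testing conditional independence are in [11, 12].

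Several of our tools are borrowed. Propagation by sampling goes back to [13], and matching records by a transportation problem is the constrained statistical matching reviewed in [14]. Lemma 4.1 combines the slow-rate method of [15] with random fine-scale constructions in the manner of [9, 11].

The paper proceeds as follows. Section 2 describes the model and the algorithm, and Section 3 proves consistency. Section 4 shows that the conditions are necessary. Section 5 applies the results to discretized Bayesian networks, misspecified DAGs, and new contexts. Section 6 discusses their scope, and Appendix A contains a lemma on partitioning estimates.

## 2. Description of the anchored ICE algorithm

### 2.1. The prediction problem

The variables $X_1,\dots,X_d$ take values in $[0,1]$, into which real and categorical variables can be coded. They are labeled compatibly with the components, larger labels being older. Nothing is assumed about the distribution of the context $C=C_\ell$, so any two context variables are regarded as joined by a solid line. Let $\Pi_k$ be the set of parents of the members of $C_k$. The set $F_k=C_k\cup\Pi_k$ is the $k$th *family*; in particular, $F_\ell=C$. We write $C_{>k}=C_{k+1}\cup\dots\cup C_\ell$. The graph $G$ is called a DAG if it has no dashed lines, so that each response is a component of its own.

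For $k<\ell$, the *mechanism* $M_k(\cdot\mid z)$ is a Markov kernel giving the law of $X_{C_k}$ when $X_{\Pi_k}=z$. It satisfies the Markov property of regression graphs (see [2, 3]), in the following form.

**(M)** If $A\subseteq C_k$ has dashed-connected parts $A_1,\dots,A_r$, then the $A$-marginal of $M_k(\cdot\mid z)$ is the product of the $A_i$-marginals. The $A_i$-marginal depends on $z$ only through the parents of $A_i$.

The target distribution is

$$Q(dx)=Q_C(dx_C)\prod_{k<\ell}M_k(dx_{C_k}\mid x_{\Pi_k}).\tag{1}$$

Subscripts on distributions denote marginals. We put $Qg(x)=\mathbb E_Q(g(X)\mid X_C=x)$ and $M_kf(z)=\int f\,dM_k(\cdot\mid z)$.

The data consist of an i.i.d. *test sample* $x^{(1)},\dots,x^{(n)}$ from $Q_C$ and, for each $k<\ell$, a *training sample* of $2n$ i.i.d. rows on $F_k$. In a training row, the parents have an unknown law $\mu_k$ and the responses follow $M_k$. In the consistency theorems, different samples may depend on each other arbitrarily. For example, they may be columns of one complete sample.

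*Overlap* means that $Q_{\Pi_k}\ll\mu_k$ for every $k<\ell$. By induction along (1), it ensures that the laws of the samples determine $Q$. Let $w_k=dQ_{\Pi_k}/d\mu_k$. A *profile* is a nonincreasing function $\psi:\{1,2,\dots\}\to[0,1]$. We denote by $\mathcal P(G,\psi)$ the class of all problems $(Q_C,(\mu_k,M_k)_{k<\ell})$ with overlap and

$$\int(w_k-L)_+\,d\mu_k\le\psi(L),\qquad k<\ell,\quad L=1,2,\dots\tag{2}$$

The setting of [1] has $\psi\equiv0$, while $\psi\equiv1$ imposes overlap alone. A known bound on $w_k$, or on $\int w_k^2\,d\mu_k$, gives a profile tending to $0$.

A *predictor* uses the data to assign a distribution $\hat Q(\cdot\mid x^{(j)})$ to each test context. Throughout, $J$ is uniform on $\{1,\dots,n\}$ and independent of the data. The predictor is *consistent* if

$$\mathbb E\big[\hat Qg(x^{(J)})-Qg(x^{(J)})\big]^2\to0,\qquad n\to\infty,\tag{3}$$

for every continuous $g$. For coordinate functions $g$, this is the mean-square consistency of the predicted responses. By boundedness, the square in (3) can be replaced by the absolute value.

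### 2.2. Quasi-perfect graphs

Let $\mathrm{an}(T)$ consist of the vertices of $T$ and their ancestors along arrows. Two vertices $a,b$ are *linked* if $\mathrm{an}(a)$ and $\mathrm{an}(b)$ intersect or are joined by a dashed or solid line. The *clusters* of $T$ are the connected components of this relation restricted to $T$.

**Definition 2.1.** A regression graph is *quasi-perfect* if, for every $k<\ell$, each cluster of $\Pi_k$ is contained in a family $F_m$ with $m>k$.

**Lemma 2.1.** *Under (1), the clusters of any set are mutually independent. If $S=\mathrm{an}(S)$, then the conditional law of $X_{S\setminus C}$ given $X_{S\cap C}$ is determined by the mechanisms.*

*Proof.* Integrate out the variables outside $S$, from the youngest component to the oldest. By (M), what remains is $Q_{S\cap C}$ times one kernel for each dashed-connected part of $S\setminus C$, given the parents of that part. This proves the second claim.

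If $T_1$ is a cluster and $T_2$ is the union of the others, then $\mathrm{an}(T_1)$ and $\mathrm{an}(T_2)$ are disjoint and no line joins them. Taking their union as $S$, each factor involves only one of them. So $X_{T_1}$ and $X_{T_2}$ are independent. $\square$

**Lemma 2.2.** *A DAG is quasi-perfect if and only if it has no collision V with linked endpoints, that is, any two linked parents of a vertex are adjacent.*

*Proof.* Assume the latter condition, and let $K$ be a cluster of a parent set. If $K\subseteq C$, then $K\subseteq F_\ell$. Otherwise, let $v$ be the youngest vertex of $K$. A vertex of $K\setminus\{v\}$ that is linked to $v$ or to a parent of $v$ is linked to $v$. Hence it is adjacent to $v$, and so is a parent of $v$. As $K$ is connected, it lies in the family of $v$.

Conversely, let the DAG be quasi-perfect, and suppose that linked nonadjacent vertices $a,b$ have a common child. Take the oldest such child. Then $a,b$ lie in an older family. Being nonadjacent, they must both be parents in that family, a contradiction. $\square$

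Markov chains and DAGs with complete parent sets are quasi-perfect. So is the forbidden quadruple of [1, 2] with arrows $3\to1$, $4\to2$ and a dashed line between $1$ and $2$. The diamond $4\to2\to1$, $4\to3\to1$ is not, and neither is the DAG generating the simulated data in [1, Section 5.1].

### 2.3. The iteration

From the first $n$ rows of the $k$th training sample we compute a *smoother* $\hat M_k$. This is any Markov kernel such that

$$\mathbb E\int(\hat M_kf-M_kf)^2\,d\mu_k\to0\quad\text{for every continuous }f.\tag{4}$$

By Stone's theorem, nearest neighbor or partitioning weights, placed on the observed responses, satisfy (4) for all $\mu_k$ and $M_k$ under the usual conditions on their parameters [4, 5].

The parent values $\xi_1,\dots,\xi_n$ of the other $n$ rows are the *anchors*. A probability vector $p$ on the anchors is a *load*. We put

$$\alpha_p=\sum_{i=1}^np_i\delta_{\xi_i},\qquad e_L(p)=\sum_{i=1}^n(p_i-L/n)_+ .$$

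The algorithm uses a nonempty polytope $\mathcal B_k$ of admissible loads, specified in Section 3.

Divide $[0,1]$ into dyadic intervals of length $h=h_n$, where $h_n\to0$ and $nh_n^d\to\infty$. Their products are the *cells*. The center of the cell $s$ is $c_s$, and $[\nu]$ is the vector of cell probabilities of a law $\nu$. Cubes carry the maximum norm $\|\cdot\|$. The corresponding Kantorovich distance is $\mathcal W$, and $\|\cdot\|_1$ is the $\ell^1$ norm.

We define $\hat Q(\cdot\mid x^{(J)})$ as the law, given the data and $J$, of a synthetic vector $Z$. Start with $Z_C=x^{(J)}$, and for $k=\ell-1,\dots,1$ do the following.

1. Let $\nu$ be the law of $Z_{\Pi_k}$ given the data, hence averaged over the test sample.
2. Solve the linear program
$$\min_{\gamma\ge0}\ \sum_{s,i}\gamma(s,i)\|c_s-\xi_i\|\quad\text{subject to}\quad\sum_i\gamma(s,i)=\nu(s),\quad\Big(\sum_s\gamma(s,i)\Big)_{i\le n}\in\mathcal B_k,\tag{5}$$
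breaking ties lexicographically.
3. If $Z_{\Pi_k}$ lies in the cell $s$, draw an index $I$ with probabilities $\gamma(s,i)/\nu(s)$. Then draw $Z_{C_k}$ from $\hat M_k(\cdot\mid\xi_I)$.

Thus each smoother is evaluated only at real parent values that it has not seen.

## 3. Consistency of the anchored ICE algorithm

### 3.1. Consistency of one step

We first treat one step, with an arbitrary rule for choosing the anchor, and then proceed by induction.

**Lemma 3.1.** *Assume that (3) holds for continuous functions of $X_{C_{>k}}$, and that $\hat M_k$ satisfies (4). Let the anchor $I$, with load $p_i=\mathbb P(I=i\mid\text{data})$, be chosen so that*

$$\mathbb E\|Z_{\Pi_k}-\xi_I\|\to0,\qquad\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E\,e_L(p)=0.\tag{6}$$

*If $Z_{C_k}$ is drawn from $\hat M_k(\cdot\mid\xi_I)$, then (3) holds for continuous functions of $X_{C_k\cup C_{>k}}$.*

*Proof.* By the Stone–Weierstrass theorem, it suffices to consider products $g(x_{C_{>k}})f(x_{C_k})$ of continuous functions bounded by $1$. Let $H=M_kf$. Given $\varepsilon>0$, choose a continuous $\tilde H$ with $|\tilde H|\le1$ and $\int|H-\tilde H|\,d\mu_k\le\varepsilon$. Since $Q(gf)=Q(gH)$,

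$$\begin{aligned}
\mathbb E\big|\hat Q(gf)-Q(gf)\big|(x^{(J)})\le{}&\mathbb E\big|\hat M_kf-\tilde H\big|(\xi_I)+\mathbb E\big|\tilde H(\xi_I)-\tilde H(Z_{\Pi_k})\big|\\
&+\mathbb E\big|\hat Q(g\tilde H)-Q(g\tilde H)\big|(x^{(J)})+\int|\tilde H-H|\,dQ_{\Pi_k}.
\end{aligned}\tag{7}$$

The second term tends to $0$ by (6) and uniform continuity, and the third does so by assumption. The fourth is at most $L\varepsilon+2\int(w_k-L)_+\,d\mu_k$.

For the first term, use $p_i\le L/n+(p_i-L/n)_+$. The anchors have law $\mu_k$ and are independent of $\hat M_k$, so this term is at most

$$L\,\mathbb E\int|\hat M_kf-\tilde H|\,d\mu_k+2\,\mathbb E\,e_L(p)\le L\varepsilon+o(1)+2\,\mathbb E\,e_L(p).$$

Here $p$ may depend on all the data. Now let $n\to\infty$, then $\varepsilon\to0$, and finally $L\to\infty$. $\square$

**Lemma 3.2.** *The anchored ICE is consistent if, for every $k<\ell$, the smoother satisfies (4) and*

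$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E\max_{p\in\mathcal B_k}e_L(p)=0,\qquad\mathbb E\min_{p\in\mathcal B_k}\mathcal W(\alpha_p,Q_{\Pi_k})\to0.\tag{8}$$

*Proof.* Relation (3) is trivial for functions of the context. Assume it on $C_{>k}$. By the law of large numbers for the test sample, $\int g\,d\nu\to\int g\,dQ_{\Pi_k}$ in $L^1$ for each continuous $g$. The $1$-Lipschitz functions bounded by $1$ form a compact set in the uniform norm, so $\mathbb E\,\mathcal W(\nu,Q_{\Pi_k})\to0$. By the optimality in (5),

$$\mathbb E\|Z_{\Pi_k}-\xi_I\|\le2h_n+\mathbb E\,\mathcal W(\nu,Q_{\Pi_k})+\mathbb E\min_{p\in\mathcal B_k}\mathcal W(\alpha_p,Q_{\Pi_k})\to0.$$

The load of $I$ belongs to $\mathcal B_k$. Hence (6) holds, and Lemma 3.1 completes the induction. $\square$

### 3.2. When the overlap is quantified

For a known profile $\psi$, take

$$\mathcal B_k=\{p:\ e_{L+1}(p)\le2\psi(L)\text{ for all }L\ge1\}.\tag{9}$$

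This is a polytope, since the constraints with $L\ge n$ are void, and it contains the uniform load. When $\psi\equiv0$, it simply requires $p_i\le2/n$.

**Theorem 3.1.** *Let $G$ be any regression graph, and let $\psi(L)\to0$. With the loads (9) and any smoothers satisfying (4), the anchored ICE is consistent for every problem in $\mathcal P(G,\psi)$.*

*Proof.* The first condition in (8) is immediate. For the second, fix an integer $L_0$ and put

$$w'=\min(w_k,L_0),\qquad r_i=w'(\xi_i)/n,\qquad R=\sum_ir_i.$$

Let $p_i=r_i/R$ if $R\ge1$, and $p_i=r_i+(1-R)/n$ otherwise. Then $p_i\le r_i+1/n$, so

$$e_{L+1}(p)\le\frac1n\sum_i(w'(\xi_i)-L)_+ .$$

The right side vanishes if $L\ge L_0$, and it vanishes almost surely if $\psi(L)=0$. For the finitely many other $L$, it is at most $2\psi(L)$ with probability tending to $1$, by (2) and the law of large numbers. Thus $\mathbb P(p\in\mathcal B_k)\to1$.

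Further, $\sum_ir_i\delta_{\xi_i}$ converges weakly to $w'\mu_k$, and $\|p-r\|_1=|1-R|$ converges to $\int(w_k-w')\,d\mu_k\le\psi(L_0)$. Hence $\limsup_n\mathbb E\,\mathcal W(\alpha_p,Q_{\Pi_k})\le2\psi(L_0)$. Since $\mathcal W\le1$ and $L_0$ is arbitrary, (8) follows. $\square$

With bounded density ratios, the target need only have a finite variance.

**Corollary 3.1.** *Assume in addition that $\psi(\Lambda)=0$ for some $\Lambda$. Let $Y$ be a measurable real function of $X_{C_k}$ with finite variance under the training law, and let $H$ be its regression on $X_{\Pi_k}$. Let $S$ be any estimate from the first $n$ rows with $\mathbb E\int(S-H)^2\,d\mu_k\to0$. Then*

$$\mathbb E\big[\mathbb E(S(\xi_I)\mid\text{data},J)-\mathbb E_Q(Y\mid X_C=x^{(J)})\big]^2\to0.$$

*Proof.* Now $w_k\le\Lambda$ and $p_i\le(\Lambda+1)/n$. Choose a continuous $\tilde H$ within $\varepsilon$ of $H$ in $L^2(\mu_k)$. Use the decomposition (7) with $g=1$, with $S$ in place of $\hat M_kf$, and with $L^2$ norms. The upper limits of the first and last terms are at most $\varepsilon\sqrt{\Lambda+1}$, and the middle terms tend to $0$. $\square$

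### 3.3. When the graph is quasi-perfect

Without a known profile, the loads have to be estimated. Call a data-dependent probability vector $\hat q_T$ on the cells of $[0,1]^T$ a *consistent table* if $\mathbb E\|\hat q_T-[Q_T]\|_1\to0$.

A table $\hat q$ on $\Pi_k$ defines a load $p^*$. The mass $\hat q(s)$ is shared equally among the anchors in $s$, or among all anchors if $s$ contains none.

**Lemma 3.3.** *If $\hat q$ is a consistent table on $\Pi_k$, then $\mathcal B_k=\{p^*\}$ satisfies (8). The $\hat q$-mass $\eta$ of the cells without anchors tends to $0$ in mean.*

*Proof.* Let $\lambda(s)$ be the fraction of anchors in $s$. Both $e_{L+1}(p^*)$ and $\eta$ are at most

$$\sum_s(\hat q(s)-L\lambda(s))_+\le\|\hat q-[Q_{\Pi_k}]\|_1+L\|\lambda-[\mu_k]\|_1+\int(w_k-L)_+\,d\mu_k.$$

For fixed $L$, the first two terms tend to $0$ in mean, the second by (A.1). The third tends to $0$ as $L\to\infty$. Finally,

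$$\mathcal W(\alpha_{p^*},Q_{\Pi_k})\le h_n+\|\hat q-[Q_{\Pi_k}]\|_1+2\eta.\qquad\square$$

On a quasi-perfect graph, tables are built recursively. Let $\hat q_{F_\ell}$ be the cell frequencies of the test sample. For $k<\ell$, each cluster of $\Pi_k$ receives the marginal of the table of an older family containing it. Let $\hat q_{\Pi_k}$ be the product of these marginals, and put

$$\hat q_{F_k}(s,t)=\hat q_{\Pi_k}(s)\,\hat\pi_k(t\mid s).\tag{10}$$

Here $\hat\pi_k(t\mid s)$ is the conditional cell frequency in the first $n$ training rows.

**Theorem 3.2.** *Let $G$ be quasi-perfect. With the loads $p^*$ of these tables and any smoothers satisfying (4), the anchored ICE is consistent for every problem with overlap.*

*Proof.* The table on $F_\ell$ is consistent by (A.1). Assume that the tables on $F_m$, $m>k$, are consistent. Then so are their marginals. The clusters of $\Pi_k$ are independent by Lemma 2.1, and the $\ell^1$ error of a product is at most the sum of the errors of its factors. So $\hat q_{\Pi_k}$ is consistent, and by Lemma A.1, so is (10). Lemmas 3.3 and 3.2 finish the proof. $\square$

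## 4. Necessity of the conditions

### 4.1. Exact and blurred codes

Let $\mathbb G=\{0,1\}^{\mathbb N}$, with coordinatewise addition $\oplus$ modulo $2$ and the uniform distribution. In the constructions below, a variable holds a finite list of elements of $\mathbb G$ and other symbols. Such lists are identified with points of $[0,1]$ by a Borel injection, and all other points are read as a default list.

A *code* is a continuous map $\varphi:\mathbb G\to\mathbb G$. Its *$r$-blurred* version returns the first $r$ digits of $\varphi(u)$, followed by fair bits drawn afresh at every evaluation.

**Lemma 4.1.** *Let $\theta_n\in[0,1]$ be computed by a fixed randomized procedure, which has access to a code only through one evaluation at each of $cn$ independent uniform points of $\mathbb G$. Suppose that, for some constant $\theta\in[0,1]$, we have $\mathbb E|\theta_n-\theta|\to0$ for every blurred code. Then $\liminf_n\mathbb E|\theta_n-\theta|=0$ for some exact code.*

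*Proof.* We choose integers $1=b_1<b_2<\cdots$ and $n_1<n_2<\cdots$, and consider codes whose $i$th output digit is a function of the first $b_i$ input digits.

Given $b_1,\dots,b_r$, these codes have only finitely many $r$-blurred versions. Choose $n_r$ so that $\mathbb E|\theta_{n_r}-\theta|\le2^{-r}$ for all of them. Then choose $b_{r+1}$ so that $(cn_r)^22^{-b_{r+1}}\le2^{-r}$.

Now draw the code at random, filling the value table of every output digit with independent fair bits. Except with probability at most $2^{-r}$, the $cn_r$ evaluation points have distinct prefixes of length $b_{r+1}$. Given such points and the first $r$ tables, all output digits beyond the $r$th are independent fair bits, exactly as for the blurred code.

Hence the average of $\mathbb E|\theta_{n_r}-\theta|$ over the code is at most $2^{1-r}$. These bounds are summable, so $\mathbb E|\theta_{n_r}-\theta|\to0$ for almost every code. $\square$

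We shall also make a response component *report* a bit $D$ computed from its parent set. This means that its members are bits, uniformly distributed subject to their sum being $D$ modulo $2$. Every proper subset then consists of independent fair bits, whatever the parents are. Since the component is connected, (M) holds. This is the parity box of [16]. In a DAG, it is just the response $D$.

Let $g$ be a continuous $[0,1]$-valued function that equals the parity on the bit vectors of the reporting component. For a consistent predictor,

$$\theta_n=\frac1n\sum_{j=1}^n\hat Qg(x^{(j)})\to\mathbb E_QD\quad\text{in }L^1.\tag{11}$$

### 4.2. The characterization

We can now state the main result.

**Theorem 4.1.** *Let $G$ be a regression graph and $\psi$ a profile. A predictor that is consistent for every problem in $\mathcal P(G,\psi)$ exists if and only if*

$$\lim_{L\to\infty}\psi(L)=0\qquad\text{or}\qquad G\text{ is quasi-perfect}.$$

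*Suppose that both conditions fail and the samples are independent. Then any predictor that is consistent for all problems in $\mathcal P(G,\psi)$ with bounded density ratios is inconsistent for some problem in which every $w_k\equiv1$.*

*Proof.* Sufficiency is given by Theorems 3.1 and 3.2. Suppose that both conditions fail. Fix $0<\delta\le\frac12$ with $\delta\le\psi(L)$ for all $L$. Let $K$ be a cluster of some $\Pi_{k^*}$ that lies in no $F_m$ with $m>k^*$. Then $|K|\ge2$. Choose a spanning tree on $K$ whose edges are linked pairs, and a vertex $v_0\in K$.

*The mechanisms.* For each tree edge $e=\{a,b\}$, choose a source. It is either a common ancestor of $a$ and $b$, or the two ends of a line joining $\mathrm{an}(a)$ to $\mathrm{an}(b)$. An independent uniform key $U_e\in\mathbb G$ is drawn at the source and copied along directed paths to $a$ and $b$.

Besides its keys, each $v\in K$ holds the tag

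$$\tau_v=\bigoplus_{e\ni v}\varphi(U_e).\tag{12}$$

There is one exception: with probability $1-\delta$, the vertex $v_0$ replaces its tag by a fresh uniform element. The component $C_{k^*}$ reports

$$D=\mathbb I\Big\{\bigoplus_{v\in K}\tau_v=0\Big\}.$$

All remaining variables are constant. Outside $C_{k^*}$, each response is a function of its own parents, its own noise, and keys drawn at dashed lines incident to it. So (M) holds.

We consider three joint laws.

- Under $Q^\varphi$, the code in (12) is exact. Each term occurs in two tags, so $\mathbb ED=\delta$.
- Under $Q^{\varphi,r}$, each vertex evaluates the $r$-blurred code with its own fresh bits. Then $\mathbb ED=0$.
- Under $\tilde Q^{\varphi,r}$, the $r$-blurred code is evaluated once for each edge, and both endpoints use the same value.

The first two laws have the form (1). The third need not, and it will serve as the training law.

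*Claim 1. Under $\tilde Q^{\varphi,r}$, the law of the context and the conditional law of each $X_{C_k}$ given $X_{\Pi_k}$ are those of $Q^{\varphi,r}$.*

If $C_k$ misses $K$, it is generated from its parents and fresh noise by the same rule under both laws. If $C_k$ meets $K$, then $k>k^*$. So $F_k$ misses $C_{k^*}$ and some vertex $v_1\in K$. By removing leaves of the tree one at a time, we see that

$$(y_e)_e\mapsto\Big(\bigoplus_{e\ni v}y_e\Big)_{v\in K\setminus\{v_1\}}\tag{13}$$

is an automorphism of $\mathbb G^{|K|-1}$, and so preserves the uniform distribution. Therefore, given the keys, the digits beyond the $r$th in the tags of $K\setminus\{v_1\}$ are independent fair bits under both laws. The first $r$ digits are generated identically. So $X_{F_k}$ has the same distribution under both laws.

*Claim 2. The total variation distance of $Q^{\varphi,r}$ and $\tilde Q^{\varphi,r}$ is at most $\delta$, and $Q^{\varphi,r}\le2^{r+1}\tilde Q^{\varphi,r}$.*

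Condition on $v_0$ replacing its tag. By (13) with $v_1=v_0$, both laws then become the same law $R$. The condition has probability $1-\delta$, which gives the first assertion, and also $R\le2\tilde Q^{\varphi,r}$.

Given that $v_0$ keeps its tag, $Q^{\varphi,r}$ equals $R$ conditioned on the first $r$ digits of $\tau_{v_0}$ agreeing with (12). This event has $R$-probability $2^{-r}$. Hence $Q^{\varphi,r}\le2^rR$, and the claim follows.

*The conclusion.* To a blurred code, assign the problem with target $Q^{\varphi,r}$ and $\mu_k=\tilde Q^{\varphi,r}_{\Pi_k}$. By Claim 2, its density ratios are bounded, and

$$\int(w_k-L)_+\,d\mu_k\le\int(w_k-1)_+\,d\mu_k\le\delta\le\psi(L).$$

So it belongs to $\mathcal P(G,\psi)$. To an exact code, assign the problem with target $Q^\varphi$ and $\mu_k=Q^\varphi_{\Pi_k}$.

By Claim 1, one procedure generates the data of both kinds of problem. For each row, it draws fresh keys, evaluates the code once at each key, forms the whole vector, and retains the required columns.

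If the predictor is consistent for all the blurred problems, then (11) gives $\mathbb E\theta_n\to0$ for them. By Lemma 4.1, $\liminf_n\mathbb E\theta_n=0$ for some exact code. For that problem $\mathbb E_QD=\delta>0$, so (11) fails. $\square$

## 5. Application

### 5.1. Discretized Bayesian networks

A common practice is to bin the variables and fit the conditional probability tables of a DAG. In our terms, $Z_j$ is copied from a uniformly chosen row, among those of the first $n$ whose parents lie in the same cell as the synthetic parents. Each empty cell is assigned an arbitrary distribution. There is no transportation step, and we call this the *plain partitioning ICE*.

**Theorem 5.1.** *Let $G$ be a DAG. The plain partitioning ICE, trained on a complete sample from $Q$, is consistent for every $Q$ of the form (1) if and only if $G$ is quasi-perfect. In that case, it is consistent for every problem with overlap.*

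*Proof.* Let $G$ be quasi-perfect. Given the data, the cells of $Z$ have a law of the form (1), with mechanisms $\hat\pi_k$. By Lemma 2.1 and induction, its marginals on the families are the tables (10).

Choose an anchor uniformly in the cell of $Z_{\Pi_k}$, or among all anchors if there is none there. Its load is $p^*$, and Lemma 3.3 gives (6). The partitioning smoother satisfies (4) and is constant on cells. So evaluating it at this anchor differs from the plain step only with probability $\mathbb E\eta\to0$. Lemma 3.1 and induction give consistency.

Now let $G$ not be quasi-perfect. By Lemma 2.2, some vertex $j$ has linked nonadjacent parents $a,b$. Let $b$ be the younger one, which is then a response. Choose a source and paths to $a,b$ as in Section 4.2, taking $a$ as the source if $a\in\mathrm{an}(b)$. The paths contain a vertex other than $a,b$, so $d\ge4$.

Let $U$ be uniform on $[0,1]$. The vertices of the paths other than $a,b$ hold $U$, and $X_a=2U\bmod1$. If $a$ is the source, its successor obtains $U$ by prefixing a fair binary digit to $X_a$. Let $X_b=2U\bmod1$ with probability $\frac12$, and let it be a fresh uniform variable otherwise. Put $X_j=\mathbb I\{X_a=X_b\}$, and let the other variables be constant. This law $Q$ has the form (1), and $\mathbb EX_j=\frac12$.

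Let $q^\circ$ be the cell law built along $G$ from the exact tables of $[Q]$. At every response except $b$, conditioning on all older cells is the same as conditioning on the parent cells. At $b$, every cell has conditional probability at least $h/2$ given all older cells. Hence $q^\circ\le(2/h)[Q]$.

The last digit of the cell of $X_a$ is independent of the parent cells of $b$. Consequently, under $q^\circ$, the cells of $a$ and $b$ coincide with probability $\frac14+\frac h2$. Only then can the value at $j$ be $1$.

The law $[Q]$ charges at most $4/h^2$ cells. Replace the exact tables by the empirical ones, one at a time, from the youngest to the oldest. By (A.1), (A.2) and $q^\circ\le(2/h)[Q]$, each replacement changes the cell law by at most $8/(h^2\sqrt n)$ in expected $\ell^1$ norm. This tends to $0$ because $nh^4\to\infty$. So the fitted mean of $X_j$ is at most $\frac14+o(1)$ in expectation, while the true mean is $\frac12$. $\square$

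By Theorem 3.1, the transportation step repairs this inconsistency on every DAG.

### 5.2. Misspecified DAGs

Let $P$ be an arbitrary law, not necessarily Markov to the DAG $G$. Substitute its context marginal and its conditional laws into (1). If the result has overlap with $\mu_k=P_{\Pi_k}$, it does not depend on the versions of the conditional laws. We then call it the *Markov projection* $P^G$.

**Corollary 5.1.** *There is an estimator, based on a complete sample from $P$, that converges weakly in probability to $P^G$ whenever $P^G$ is defined, if and only if $G$ is quasi-perfect.*

*Proof.* For sufficiency, apply Theorem 3.2 to the columns of the sample, and average the predictor over the contexts. For necessity, Claims 1 and 2 give $(\tilde Q^{\varphi,r})^G=Q^{\varphi,r}$, while $(Q^\varphi)^G=Q^\varphi$. Apply Lemma 4.1 to the estimated mean of $D$, now retaining all columns. $\square$

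### 5.3. New contexts and a complete training sample

Let the training sample be complete, as in [1], and independent of the test sample. Its law $P$ has the same mechanisms as $Q$, but another context distribution. Overlap with $\mu_k=P_{\Pi_k}$ allows $Q_C$ to be singular to $P_C$, so the graph may be needed for extrapolation. Complete rows carry more information than separate families, and the characterization changes.

**Theorem 5.2.** *In this setting, a predictor that is consistent for all problems with overlap and profile $\psi$ exists if and only if $\psi(L)\to0$, or each of the sets $\mathrm{an}(\Pi_k)\cap C$ is contained in some parent set $\Pi_m$.*

Under the second condition, the context ancestors of each component already overlap jointly. So on every graph that permits extrapolation beyond this, a known uniform integrability bound is both necessary and sufficient.

*Proof.* If $\psi(L)\to0$, use Theorem 3.1. If $A=\mathrm{an}(\Pi_k)\cap C$ lies in a parent set, then $Q_A\ll P_A$. By Lemma 2.1, $P$ and $Q$ have the same conditional law of $X_{\Pi_k\setminus C}$ given $X_A$. Lemma A.1 turns the test frequencies on $A$ into a consistent table on $\Pi_k$, and Lemmas 3.3 and 3.2 apply.

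Now suppose that both conditions fail. Take $\delta$ as before, and a set $A=\mathrm{an}(\Pi_k)\cap C$ that lies in no parent set.

*Choice of a vertex.* Write $A(v)=\mathrm{an}(v)\cap A$. Let $u$ be the oldest response with the following property: for some parent set $\Pi_{k^*}$, the sets $A(v)$ of its members not younger than $u$ cover $A$. Such a response exists, because the members of $\Pi_k$ cover $A$. By the choice of $u$ and $A$,

$$B_m:=\bigcup\{A(v):v\in\Pi_m,\ v\text{ older than }u\}\ne A\quad\text{for every }m<\ell.$$

Hence $u\in\Pi_{k^*}$, and $A_1=A(u)$ is nonempty. If $u\in C_m$, then $A_1\subseteq B_m$, so $A_2=A\setminus A_1$ is nonempty too. Also $A_2\subseteq B_{k^*}$.

*The mechanisms.* A context $c\in A_1$ holds either a pair $(U_c,R_c)\in\mathbb G^2$ or a marked element $(\star,\sigma)$ with $\sigma\in\mathbb G$. A context $c\in A_2$ holds either $S_c\in\mathbb G$ or the mark $\star$. Let $U$, $R$ and $S$ be the $\oplus$-sums of the $U_c$, $R_c$ and $S_c$, respectively.

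Each response $v$ older than $u$ copies the contexts in $A(v)$ from its parents. If a context in $A_1$ is marked, then $X_u$ is the $\sigma$ of the first such context. Otherwise, $X_u=R\oplus\varphi(U)$. The component $C_{k^*}$ reports $D$, where $D=1$ exactly when some context in $A_2$ is marked or $S=X_u$. All other variables are constant. Property (M) holds, whether the code is exact or blurred.

*The context laws.* We use three kinds of law.

- Under $\rho_0$, all $U_c,R_c,S_c$ are independent and uniform.
- For $c\in A$, the law $\rho_c$ is obtained from $\rho_0$ by replacing $X_c$ with $\star$ if $c\in A_2$, and with $(\star,S)$ if $c\in A_1$.
- Under $\rho^*$, the pairs are independent and uniform, and the $S_c$ are uniform subject to $S=R\oplus\varphi(U)$.

Fix $c_0\in A$, and put

$$P_C=(1-\delta)\rho_{c_0}+\frac{\delta}{|A|+1}\Big(\rho_0+\sum_{c\in A}\rho_c\Big),\qquad Q_C=(1-\delta)\rho_{c_0}+\delta\rho^*.$$

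The total variation distance of $P$ and $Q$ is at most $\delta$. So (2) holds as soon as overlap does.

*Overlap.* For an $r$-blurred code, $\rho^*\le2^r\rho_0$, so $Q\ll P$.

For an exact code, fix $m$ and pick $c\in A\setminus B_m$. The vector $X_{\Pi_m}$ is a function of $(X_{A\setminus\{c\}},X_u,D)$ and independent noise. We check that this triple has the same law under $\rho^*$ and $\rho_c$. In both cases $D=1$.

If $c\in A_2$, then under both laws the remaining contexts are independent and uniform, and $X_u=R\oplus\varphi(U)$. If $c\in A_1$, then the omitted $R_c$ makes the remaining contexts independent and uniform under $\rho^*$, as they are under $\rho_c$, and $X_u=S$ under both laws. Hence $Q_{\Pi_m}\ll P_{\Pi_m}$.

*The conclusion.* Each training row and each test context needs at most one evaluation of the code, at a fresh uniform point. We have $\mathbb E_QD=1-\delta$ for blurred codes, and $\mathbb E_QD=1$ for exact ones. By (11) and Lemma 4.1, no predictor is consistent for all these problems. $\square$

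## 6. Discussion

The principle behind the ICE algorithm, that consistent local regressions yield a consistent prediction, holds on every regression graph after two changes. Distributions must be passed along the arrows, and the smoothers must be evaluated at real parent values with controlled loads. On a quasi-perfect graph, the loads can be learned from the data. On any other graph, their uniform integrability has to be known in advance.

The junction tree iteration suggested in [1, Section 6] is covered as well. Take the residuals as components and the separators as parent sets. The running intersection property then gives quasi-perfectness, so overlap alone suffices.

We have treated the graph as given, and have proved no rates of convergence. The negative results use singular distributions, so they do not exclude better behavior under density or smoothness assumptions. We have also left the context distribution unrestricted. It remains to determine how Theorem 5.2 changes when the context is known to be categorical, or to obey a sparse concentration graph.

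## Appendix A. Background material on partitioning estimates

Let $\hat\pi$ be the frequencies in an $n$-element sample from a law $\pi$ with at most $N$ atoms. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\hat\pi-\pi\|_1\le\sum_s\sqrt{\pi(s)/n}\le\sqrt{N/n}.\tag{A.1}$$

For our cells, $N\le h_n^{-d}$, so this tends to $0$.

For a two-way table, put $\Delta(s)=\sum_t|\hat\pi(t\mid s)-\pi(t\mid s)|\le2$. Undefined conditional laws are chosen arbitrarily. Adding and subtracting $\hat\pi(s,t)=\hat\pi(s)\hat\pi(t\mid s)$ gives

$$\sum_s\pi(s)\Delta(s)=\sum_{s,t}|\pi(s)\hat\pi(t\mid s)-\pi(s,t)|\le2\|\hat\pi-\pi\|_1.\tag{A.2}$$

**Lemma A.1.** *Let $P$ and $Q$ be laws of $(X_T,X_S)$ with a common conditional law of $X_S$ given $X_T$, and let $Q_T\ll P_T$. Let $\hat\pi$ be the cell frequencies of an $n$-element sample from $P$. If $\hat q$ is a consistent table for $Q_T$, then $\hat q(s)\hat\pi(t\mid s)$ is a consistent table for $Q$. No independence of $\hat q$ and $\hat\pi$ is needed.*

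*Proof.* Put $\pi=[P]$, $q=[Q]$ and $w=dQ_T/dP_T$. Let $\bar w_n$ be the $P_T$-average of $w$ on each cell. Since $dQ/dP=w(x_T)$,

$$\sum_{s,t}|q(s,t)-q(s)\pi(t\mid s)|\le\int|w-\bar w_n|\,dP_T,$$

which tends to $0$ by martingale convergence.

By (A.2), replacing $\pi(t\mid s)$ with $\hat\pi(t\mid s)$ costs

$$\sum_sq(s)\Delta(s)\le2L\|\hat\pi-\pi\|_1+2\int(w-L)_+\,dP_T$$

for every $L$. By (A.1), this cost tends to $0$ in mean. Finally, replacing $q(s)$ with $\hat q(s)$ costs $\|\hat q-[Q_T]\|_1$. $\square$

## References

[1] M. Baranyi, M. Bolla, Iterated conditional expectation algorithm on DAGs and regression graphs, Econometrics and Statistics 20 (2021) 131–152.

[2] N. Wermuth, K. Sadeghi, Sequences of regressions and their independences, TEST 21 (2012) 215–279.

[3] G. M. Marchetti, M. Lupparelli, Chain graph models of multivariate regression type for categorical data, Bernoulli 17 (3) (2011) 827–844.

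[4] C. J. Stone, Consistent nonparametric regression, The Annals of Statistics 5 (4) (1977) 595–620.

[5] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

[6] D. Bartl, S. Eckstein, Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models, arXiv:2510.09270.

[7] E. Bareinboim, J. Pearl, Causal inference and the data-fusion problem, Proceedings of the National Academy of Sciences 113 (27) (2016) 7345–7352.

[8] G. Bravo-Hermsdorff, D. S. Watson, J. Yu, J. Zeitler, R. Silva, Intervention generalization: A view from factor graph models, in: Advances in Neural Information Processing Systems 36, 2023.

[9] J. M. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Statistics in Medicine 16 (1997) 285–319.

[10] O. J. Maclaren, R. Nicholson, What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems, arXiv:1904.02826.

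[11] R. D. Shah, J. Peters, The hardness of conditional independence testing and the generalised covariance measure, The Annals of Statistics 48 (3) (2020) 1514–1538.

[12] P. Boeken, E. Skapinakis, K. Genin, J. M. Mooij, Topological criteria for hypothesis testing with finite-precision measurements, arXiv:2601.13946.

[13] M. Henrion, Propagating uncertainty in Bayesian networks by probabilistic logic sampling, in: Uncertainty in Artificial Intelligence 2, North-Holland, 1988, pp. 149–163.

[14] W. L. Rodgers, An evaluation of statistical matching, Journal of Business & Economic Statistics 2 (1) (1984) 91–102.

[15] L. Devroye, Any discrimination rule can have an arbitrarily bad probability of error for finite sample size, IEEE Transactions on Pattern Analysis and Machine Intelligence 4 (2) (1982) 154–157.

[16] S. Popescu, D. Rohrlich, Quantum nonlocality as an axiom, Foundations of Physics 24 (3) (1994) 379–385.
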